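# The Number of Cells Needed to Evaluate a Piecewise Constant Policy under Partial Observation

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper asks how many convex polyhedral cells a piecewise linear function needs in order to lie uniformly within ε of the cost of a given piecewise constant policy in a partially observable Markov decision process. Fix $d+1$ hidden states, $p\ge2$ actions and a discount factor $\beta$. The supremum of the exponent of $1/\varepsilon$, over all models with finitely many signals and all such policies, is $1$ if $d=1$ and $d\max\{1,\log p/\log(1/\beta)\}$ if $d\ge2$. Myopic policies already approach this supremum, whereas the exponent of the optimal cost is at most $d/2$.

A long evaluation step in Sawaki's algorithm can therefore need far more cells than successive approximation, even if an error ε is allowed. A three-state example also shows that exact policy improvement need not return a piecewise constant policy.

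## 1. Introduction

Sondik [12], Sawaki and Ichikawa [9] and Sawaki [8] solve partially observable Markov decision processes with policies that are constant on the cells of a finite polyhedral partition. The algorithm of [8] alternates between improving such a policy and applying its cost operator $k_n$ times. For finite $k_n$ every function it meets is piecewise linear, but [8] does not count the cells. In this paper we find the worst-case exponent of the number of cells that policy evaluation requires, when the partition may be chosen freely and a uniform error ε is allowed.

With $d+1$ hidden states, the optimal cost is concave and Lipschitz on a $d$-dimensional simplex (Smallwood and Sondik [11]). Hence $O(\varepsilon^{-d/2})$ cells approximate it (Dudley [3]). The cost of a given policy may be discontinuous. Sondik [12] proves that it is piecewise linear for finitely transient policies and approximates it otherwise. Hansen [4] avoids the difficulty by using finite-state controllers. Truncating the horizon and drawing all inverse images of the switching hyperplanes gives the exponent $d\log(p|\Theta|)/\log(1/\beta)$, where $\Theta$ is the signal set. We prove upper bounds whose exponents do not involve $\Theta$, together with matching lower bounds. We know of no earlier lower bound on this exponent.

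Two ideas come from other fields. The upper bounds use the cuttings of Chazelle and Friedman [2] and Matoušek [7]. The difference between two and three hidden states reflects a known property of piecewise affine maps. Their multiplicity entropy, introduced by Buzzi [1], vanishes in dimension one, but Kruglikov and Rypdal [5], [6] show that it can be positive for a planar contraction that expands angles. Our Lemma 2 adapts the one-dimensional idea to controlled random signals. Our second example combines $d$ copies of the angular expansion of [6].

Section 2 states the results and proves the upper bounds. Section 3 gives two families of examples that prove the lower bounds. Section 4 draws the consequences for the algorithm. Section 5 contains a numerical example and concluding remarks.

## 2. Costs of Piecewise Constant Policies

We use Model 2 of [8]. The hidden states are $0,1,\dots,d$ with $d\ge1$, and the actions are $0,\dots,p-1$ with $p\ge2$. The signal set $\Theta$ is finite and $0<\beta<1$. Action $a$ has cost vector $c^a$ and moves state $i$ to state $j$ with probability $P^a_{ij}$. Signal $\theta$ is then emitted with probability $\gamma^a_{j\theta}$.

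Let $M^a_\theta$ be the matrix with $(j,i)$ entry $\gamma^a_{j\theta}P^a_{ij}$. Write $|x|=\sum_i x_i$ for $x\ge0$, so that $\sum_\theta|M^a_\theta x|=|x|$. The state space is $\Omega=\{x\ge0:|x|=1\}$, and $\|\cdot\|$ is the supremum norm on $\Omega$. We extend functions and policies to all $x\ge0$ by $v(tx)=tv(x)$ and $\delta(tx)=\delta(x)$ for $t>0$, with $v(0)=0$ and $\delta(0)=0$. Put

$$(U_av)(x)=c^a\cdot x+\beta\sum_\theta v(M^a_\theta x),\qquad (U_\delta v)(x)=(U_{\delta(x)}v)(x),\qquad U_*v=\min_aU_av .$$

The fixed points of $U_\delta$ and $U_*$ are the cost $v^\delta$ and the optimal cost $v^*$. Fix $C>0$ with $|c^a_i|\le(1-\beta)C$ for all $a$ and $i$.

A *simple partition* of $\Omega$ has finitely many cells, each defined by finitely many strict or weak linear inequalities. A function is *piecewise (p.w.) linear*, and a policy is *p.w. constant*, if it is linear or constant on each cell of a simple partition. Continuity is not required. The *myopic policy* chooses the largest $a$ that minimizes $c^a\cdot x$. It has at most $p$ cells.

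Let $m(v,\varepsilon)$ be the least number of cells of a p.w. linear $f$ with $\|f-v\|\le\varepsilon$. Define

$$\kappa=\frac{\log p}{\log(1/\beta)},\qquad \Gamma=\begin{cases}1&\text{if } d=1,\\ d\max\{1,\kappa\}&\text{if } d\ge2.\end{cases}$$

Implied constants may depend on the model and the policy, which stay fixed as $\varepsilon\to0$.

**Theorem 1.** Let $\delta$ be p.w. constant.

(i) If $d=1$, then $v^\delta$ has bounded variation and $m(v^\delta,\varepsilon)=O(1/\varepsilon)$.

(ii) For every $d$,

$$m(v^\delta,\varepsilon)=\begin{cases}O(\varepsilon^{-d})&\text{if } p\beta<1,\\ O(\varepsilon^{-d}\log^d(1/\varepsilon))&\text{if } p\beta=1,\\ O(\varepsilon^{-d\kappa})&\text{if } p\beta>1.\end{cases}$$

**Theorem 2.** Fix $d$, $p$, $\beta$ and $\tau<\Gamma$. There is a model with rational costs and probabilities whose myopic policy satisfies $m(v^\delta,\varepsilon)\ge\varepsilon^{-\tau}$ for all sufficiently small ε. The number of signals may depend on $\tau$, but $2d+1$ signals suffice if $d\ge2$ and $p\beta\ge1$.

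**Corollary.** For fixed $d$, $p$ and $\beta$, the supremum of

$$\limsup_{\varepsilon\to0}\frac{\log m(v^\delta,\varepsilon)}{\log(1/\varepsilon)}$$

over all models and all p.w. constant policies is $\Gamma$. It is unchanged if only myopic policies are admitted.

We prepare the proof of Theorem 1 with three lemmas. A *history* of length $n$ is a sequence $w=(a_1,\theta_1,\dots,a_n,\theta_n)$, and $M_w=M^{a_n}_{\theta_n}\cdots M^{a_1}_{\theta_1}$. Let $W_0(x)$ contain only the empty history, and let

$$W_{n+1}(x)=\{(w,\delta(M_wx),\theta):w\in W_n(x),\ \theta\in\Theta\}.$$

By induction,

$$\sum_{w\in W_n(x)}|M_wz|=|z|\qquad\text{for all } x,z\ge0. \tag{1}$$

Define the vector $\alpha(x)$ by

$$\alpha(x)\cdot z=\sum_{n\ge0}\beta^n\sum_{w\in W_n(x)}c^{\delta(M_wx)}\cdot M_wz .$$

This is the cost when the controller starts from $x$ and the true initial distribution is $z$. We have $|\alpha(x)\cdot z|\le C|z|$ and

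$$\alpha(x)\cdot z=c^a\cdot z+\beta\sum_\theta\alpha(M^a_\theta x)\cdot M^a_\theta z,\qquad a=\delta(x). \tag{2}$$

In particular $v^\delta(x)=\alpha(x)\cdot x$.

**Lemma 1.** For $x,x',z\ge0$ and every integer $T\ge0$,

$$|(\alpha(x)-\alpha(x'))\cdot z|\le2C\Big[\beta^T|z|+\sum_{n<T}\beta^n\sum_{\substack{w\in W_n(x)\\ \delta(M_wx)\ne\delta(M_wx')}}|M_wz|\Big].$$

**Proof.** The left side is at most $2C|z|$. This settles the case $T=0$ and the case $\delta(x)\ne\delta(x')$. Otherwise the immediate costs in (2) cancel, and we apply the inequality for $T-1$ to each signal. ∎

Since $\delta$ is p.w. constant, there are linear forms $\ell_1,\dots,\ell_q$ whose signs ($-$, $0$ or $+$) determine $\delta(x)$ for all $x\ge0$. For a nonempty set $E$ of nonnegative vectors put

$$W_n(E)=\bigcup_{x\in E}W_n(x),\qquad S_n(E)=\max_{z\in\Omega}\sum_{w\in W_n(E)}|M_wz|,\qquad S_n=S_n(\Omega).$$

Then $S_{n+1}\le pS_n$, so $1\le S_n\le p^n$. With two hidden states the growth is much slower.

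**Lemma 2.** If $d=1$, then $S_n=O(3^{n/L})$ for every positive integer $L$.

**Proof.** The quantity $S_n(E)$ is subadditive in $E$ and is unchanged by positive rescaling of the elements of $E$. By (1) it equals $1$ if $E$ is a single vector. If $W_L(x)$ is the same set $W$ for all $x\in E$, then splitting histories after $L$ steps and using (1) gives

$$S_{n+L}(E)\le\max_{w\in W}S_n(M_wE). \tag{3}$$

Identify the interior of $\Omega$ with the real line through $s=\log(x_1/x_0)$. A nonnegative matrix $M$ with a zero row sends this line to a single ray or to $0$. Any other nonnegative matrix acts by

$$s\mapsto\log(M_{10}+M_{11}e^s)-\log(M_{00}+M_{01}e^s).$$

Each logarithm has derivative in $[0,1]$, so this map does not lengthen intervals.

The signs of finitely many linear forms determine $W_L(x)$. Hence there is a finite nonempty $Z\subset\mathbb R$ such that $W_L$ is constant on each component of $\mathbb R\setminus Z$. Choose $h>0$ smaller than every gap in $Z$, and call an interval *short* if its length is at most $h$.

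A short interval contains at most one point of $Z$. It is therefore a union of at most three short intervals, points included, on each of which $W_L$ is constant. By (3) and induction, $S_{kL}(E)\le3^k$ for every short $E$.

Now $\Omega$ is the union of the two unbounded components of $\mathbb R\setminus Z$, two end points and finitely many short intervals. Applying (3) to the unbounded components gives

$$S_{(k+1)L}\le2S_{kL}+K3^{k+1}$$

with $K$ independent of $k$. Thus $S_{kL}=O(3^k)$. The inequality $S_{n+1}\le pS_n$ covers the other values of $n$. ∎

A hyperplane *crosses* a set if it meets the set without containing it.

**Lemma 3.** Let finitely many hyperplanes in $\mathbb R^d$ carry nonnegative weights of total $H$, and let $r\ge1$. There is a partition of $\mathbb R^d$ into at most $K_dr^d$ convex polyhedra, each crossed by hyperplanes of total weight at most $H/r$. The constant $K_d$ depends only on $d$.

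**Proof.** We use the cutting theorem in its weighted form ([2], [7]). It gives a covering of $\mathbb R^d$ by $O(r^d)$ closed, possibly unbounded, $d$-dimensional simplices with disjoint interiors, each interior being met by weight at most $H/r$. The implied constant depends only on $d$.

It remains to allocate the boundary points. Take a vector $e$ parallel to no facet. Assign $x$ to the simplex whose interior contains $x+te$ for all small $t>0$. The points assigned to a simplex form a union of some of its relatively open faces, and we use these faces as cells. A hyperplane that crosses such a face has points of the simplex strictly on both sides, so it meets the interior. ∎

**Proof of Theorem 1.** Let $T$ be the least nonnegative integer with $4C\beta^T\le\varepsilon$. Consider each $n<T$, $w\in W_n(\Omega)$ and $i$ for which $\ell_i(M_wx)$ is not constant on the affine hull of $\Omega$. Give its zero set in that hull the weight $\beta^n|M_w\mathbf 1|$, where $\mathbf 1=(1,\dots,1)$. The total weight satisfies

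$$H\le q(d+1)\sum_{n<T}\beta^nS_n .$$

Apply Lemma 3 with $r=1+4CH/\varepsilon$, and intersect the cells with $\Omega$.

Let $x$ and $x'$ lie in one cell. If $\delta(M_wx)\ne\delta(M_wx')$, then some $\ell_i(M_w\,\cdot)$ has different signs at $x$ and $x'$, so its zero set crosses the cell. Since $x'\le\mathbf 1$, Lemma 1 gives

$$|\alpha(x)\cdot x'-v^\delta(x')|\le2C(\beta^T+H/r)\le\varepsilon .$$

Choosing one $x$ in each cell, we obtain

$$m(v^\delta,\varepsilon)=O\Big(\Big(\varepsilon^{-1}\sum_{n<T}\beta^nS_n\Big)^d\Big). \tag{4}$$

Statement (ii) follows from $S_n\le p^n$, because $T=O(\log(1/\varepsilon))$ and $(p\beta)^T=O(\varepsilon^{1-\kappa})$.

For (i), choose $L$ with $3^{1/L}\beta<1$. Then $\sum_n\beta^nS_n<\infty$ by Lemma 2, and (4) is $O(1/\varepsilon)$. Along any ordered sequence of points of $\Omega$, the sign of $\ell_i(M_wx)$ changes at most twice. For consecutive points write

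$$v^\delta(x')-v^\delta(x)=\alpha(x)\cdot(x'-x)+(\alpha(x')-\alpha(x))\cdot x'.$$

Sum the absolute values and use Lemma 1 with $T\to\infty$. The variation is at most $2C+8Cq\sum_n\beta^nS_n$. ∎

## 3. Examples

The two models below share the following features.

- State $0$ is a working state, and the states $1,\dots,d$ are absorbing failure modes.
- Each action has a list of *ordinary* signals, whose probabilities are positive and sum to at most one in every state. With the remaining probability, one of $d+1$ further signals announces the new state.
- Costs are nonnegative, and in each failure mode some action is free.

Let $\delta$ be myopic and $v=v^\delta$. Then $v(e_i)=0$ for the unit vectors $e_i$ with $i\ge1$. The announcing signals thus contribute only a multiple of $x_0$, and

$$v(x)=c^a\cdot x+\omega_ax_0+\beta\sum_{\theta\text{ ordinary}}v(M^a_\theta x),\qquad a=\delta(x), \tag{5}$$

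with constants $\omega_a\ge0$.

For a strictly positive vector $x$ define the jump

$$J(x)=\lim_{t\downarrow0}\,[v(x+te_1)-v(x-te_1)].$$

The limit exists because $v$ is a locally uniform limit of the p.w. linear functions $U_\delta^n0$. The function $J$ is positively homogeneous and $|J(x)|\le2C|x|$. In both models the ordinary matrices preserve strict positivity and send $e_1$ to a positive multiple of itself. Hence

$$J(x)=\beta\sum_{\theta\text{ ordinary}}J(M^a_\theta x)\qquad\text{if }\delta=a\text{ near }x. \tag{6}$$

We use the coordinates $\xi_i=x_i/x_0$, $i=1,\dots,d$. They identify the interior of $\Omega$ with the open positive orthant and carry segments to segments.

**Lemma 4.** Let $\varphi_1,\dots,\varphi_d$ be independent linear forms in $\xi$, and let $I_1,\dots,I_d$ be open intervals. Suppose that $R=\{\xi:\varphi_j(\xi)\in I_j\text{ for all }j\}$ lies in the open positive orthant, and regard it as a subset of $\Omega$.

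Let $b>0$, $\lambda>1$ and $0<\rho<1$. Suppose that for each $j$ and each large $n$ there are at least $b\lambda^n$ numbers $t\in I_j$ such that $|J|\ge b\rho^n$ on a dense subset of the *wall* $R\cap\{\varphi_j=t\}$. Then there is $b'>0$ such that

$$m(v,\varepsilon)\ge b'\varepsilon^{-d\log\lambda/\log(1/\rho)}\qquad\text{for all small }\varepsilon .$$

**Proof.** Let $f$ be p.w. linear with $\|f-v\|\le\varepsilon$. Take the largest $n$ with $b\rho^n>2\varepsilon$, and choose $\lceil b\lambda^n\rceil$ of the corresponding walls for each $j$. At any point where $f$ is continuous we have $|J|\le2\varepsilon$. The interior of a cell of $f$ thus misses a dense subset of each wall. Being open, it misses the whole wall.

The walls divide $R$ into at least $(b\lambda^n)^d$ open boxes. In each box choose a point interior to some cell. If two of these points were in one cell, the segment joining them would lie in the interior of that cell and would meet a wall. So there are at least $(b\lambda^n)^d$ cells. The bound follows from $b\rho^{n+1}\le2\varepsilon$. ∎

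### Model A. A stopping problem with many signals

This is a disorder problem of Shiryaev's type [10], and any $d\ge1$ is allowed. Take a prime $Q>16d$ and put

$$\zeta=\frac{4Q}{Q^2+1},\qquad \eta=\frac1{8dQ},\qquad F=x_1+\dots+x_d,\qquad u=F/x_0 .$$

Note that $3<Q\zeta<4$.

Action $0$ (continue) costs $F$ and moves state $0$ to state $1$ with probability $1/2$. Its ordinary signals are the pairs $(k,j)$ with $1\le k\le Q$ and $1\le j\le d$. Signal $(k,j)$ has probability $2k\zeta\eta$ in state $0$ and $\eta$ in each failure mode, except that it has probability $\eta/2$ in mode $j$ when $j\ge2$. These probabilities sum to at most $8dQ\eta=1$.

Action $1$ (stop) costs $x_0$, moves state $0$ to state $1$ with certainty, and has no ordinary signal. Any further action is a copy of action $1$ with cost $2$ in every state, and $\delta$ never uses it.

The myopic policy stops exactly when $u\ge1$. Put $\varphi_1=u$ and $\varphi_j=u-\xi_j/2$ for $j\ge2$. The matrix of signal $(k,j)$ acts by

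$$x_0\mapsto k\zeta\eta\,x_0,\qquad u\mapsto\frac{\varphi_j+1/2}{k\zeta}. \tag{7}$$

We first show that jumps cannot cancel. On $\{u\ge1\}$ we have $v=x_0$, so $J=0$ where $u>1$. At $u=1$ the two immediate costs agree. Since $v\ge\min\{F,x_0\}$ everywhere, keeping only the signal $(Q,1)$ in (5) gives

$$J(x)\le-\beta\eta x_0\qquad\text{if }u=1. \tag{8}$$

Where $u<1$, equation (6) holds. Hence $\sigma=\sup_x\max\{J(x),0\}/|x|$ satisfies $\sigma\le\beta\sigma$, and $J\le0$ everywhere. It follows that

$$J(x)\le\beta J(M^0_\theta x)\qquad\text{if }u<1\text{ and }\theta\text{ is ordinary.} \tag{9}$$

Next we construct the walls. Let $h=1/(4d)$, $I_1=(1-h,1)$ and $I_j=(1-2h,1-h)$ for $j\ge2$. On $R$ we have $0<\xi_j<4h$ for $j\ge2$, and $\xi_1>1-h-4h(d-1)>0$. Also $u<1$ on $R$, so $x_0>1/2$.

Fix $j$ and $n\ge1$. Consider the sequences $(k_1,\dots,k_n)\in\{1,\dots,Q\}^n$ for which the numbers

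$$t_0=1,\qquad t_i=k_i\zeta t_{i-1}-\tfrac12$$

satisfy $t_1,\dots,t_{n-1}\in(\frac12,1)$ and $t_n\in I_j$. For $t\in[\frac12,1]$, the numbers $k\zeta t-\frac12$ with $k=0,\dots,Q$ run from $-\frac12$ to beyond $1$ in steps smaller than $4/Q<h$. At least one of them lies in $I_j$, and at least $Q/8-1\ge Q/16$ lie in $(\frac12,1)$. So there are at least $(Q/16)^{n-1}$ such sequences.

Different sequences give different $t_n$. To see this, work modulo $Q$ in the ring of rationals with denominator prime to $Q$. There $\zeta\equiv0$, so $t_{n-1}\equiv-\frac12$ if $n\ge2$, while $t_0=1$. Thus the number $(t_n+\frac12)/\zeta=k_nt_{n-1}$ determines $k_n$ modulo $Q$. It therefore determines $k_n$ and $t_{n-1}$, and by induction the whole sequence.

Let $x\in R$ satisfy $\varphi_j=t_n$. By (7), the signals $(k_n,j),(k_{n-1},1),\dots,(k_1,1)$ take $u$ through $t_{n-1},\dots,t_0=1$. Each $k_i\zeta$ exceeds $1$, so each step multiplies $x_0$ by at least $\eta$. By (8) and (9),

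$$J(x)\le-\tfrac12(\beta\eta)^{n+1}.$$

Lemma 4 applies with $\lambda=Q/16$ and $\rho=\beta\eta$, and gives the exponent

$$d\,\frac{\log(Q/16)}{\log(8dQ/\beta)}. \tag{10}$$

### Model B. A machine whose failures are steered

Let $d\ge2$. Take a rational $g\in(0,1)$ with $2\beta g\ne1$, and put

$$\rho=\beta g,\qquad \eta=\frac{1-g}{d-1},\qquad Y=x_2+\dots+x_d,\qquad u=\frac{x_1-Y}{x_0}.$$

Action $a$ moves state $0$ to state $2$ with probability $a/p$ and otherwise leaves it unchanged. Its cost is

$$c^a\cdot x=(p-1-a)x_1+aY+\frac{a(a+1)}{2p}x_0 .$$

Since $(c^a-c^{a-1})\cdot x=x_0(a/p-u)$, the myopic action is $\lfloor pu\rfloor$ for $0\le u<1$ and $p-1$ for $u\ge1$.

Every action $a$ has an ordinary signal with probability $g/(p-a)$ in state $0$ and $g$ in the other states. Its matrix is $gL_a$, where $L_a$ replaces $x_2$ by $x_2+ax_0/p$ and $x_0$ by $x_0/p$.

Action $0$ has further ordinary signals $j=2,\dots,d$. Signal $j$ has probability $\eta/p$ in state $0$, $3\eta/4$ in state $j$, and $\eta$ elsewhere. Its matrix is $\eta D_j$, where $D_j$ divides $x_0$ by $p$ and multiplies $x_j$ by $3/4$. The ordinary probabilities sum to at most $g+(d-1)\eta=1$.

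The matrices $L_a$ and $D_j$ leave $x_1$ unchanged, and

$$u(L_ax)=pu-a,\qquad u(D_jx)=pu+p\xi_j/4. \tag{11}$$

We first compute $v$ on two sets. Let $X$ be the set of positive vectors with $\xi_2,\dots,\xi_d\ge2$. It is preserved by every $L_a$ and $D_j$. Put $X_0=X\cap\{0\le u<1\}$ and $X_1=X\cap\{u\ge1\}$. By (11),

$$L_{\delta(x)}x\in X_0\ \text{ for }x\in X_0,\qquad D_jX_0\subset X_1,\qquad L_{p-1}X_1\subset X_1 .$$

On $X_1$ the action is always $p-1$, which has a single ordinary signal. Iterating (5) gives

$$v=BY+B'x_0\quad\text{on }X_1,\qquad B=\frac{p-1}{1-\rho},$$

with some constant $B'$.

On $X_0$ we have $Y=x_1-ux_0$ and $\sum_{j=2}^dY(D_jx)=(d-\frac54)Y$. Hence (5) becomes

$$v(x)=\big(p-1+\mu1_{\{a=0\}}\big)x_1+\psi_a(u)x_0+\rho\,v(L_ax),\qquad a=\lfloor pu\rfloor,$$

where $\mu=\beta\eta B(d-\frac54)>0$ and each $\psi_a$ is affine. Let $u_k$ be the fractional part of $p^ku$, and let $a_k=\lfloor pu_k\rfloor$. The $a_k$ are the digits of $u$ in base $p$. Iterating, we obtain on $X_0$

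$$v(x)=x_1\sum_{k\ge0}\rho^k\big(p-1+\mu1_{\{a_k=0\}}\big)+x_0\sum_{k\ge0}(\rho/p)^k\psi_{a_k}(u_k). \tag{12}$$

If $u$ is irrational, every term of (12) is continuous at $u$, and $J(x)=0$. Suppose instead that $u$ belongs to

$$Z_n=\{(ip+1)/p^{n+1}:i=0,\dots,p^n-1\}.$$

The terms with $k<n$ are continuous at $u$. The digits $a_n,a_{n+1},\dots$ tend to $1,0,0,\dots$ from the right and to $0,p-1,p-1,\dots$ from the left. Therefore

$$J(x)=\mu\rho^n\,\frac{2\rho-1}{1-\rho}\,x_1+O\big((\rho/p)^nx_0\big),$$

uniformly in $x$ and $n$. Since $2\rho\ne1$ and $x_1\ge2x_0$ on $X_0$, there is $b_0>0$ such that for all large $n$

$$|J(x)|\ge b_0\rho^nx_1\qquad\text{if }x\in X_0\text{ and }u\in Z_n. \tag{13}$$

Next we construct the walls. Put $\varphi_1=pu$ and $I_1=(0,\frac16)$. For $j\ge2$ put $\varphi_j=pu+p\xi_j/4$ and $I_j=(\frac56,1)$. On $R$ we have $8/3<p\xi_j<4$ for $j\ge2$, and $\xi_1=u+\xi_2+\dots+\xi_d$. So $R$ lies in the positive orthant, and $x_1$ is bounded away from zero on $R$.

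For $x\in R$ the action is $0$. The vectors $L_0x,D_2x,\dots,D_dx$ lie in $X_0$, and their values of $u$ are $\varphi_1,\dots,\varphi_d$. By (6),

$$J(x)=\beta gJ(L_0x)+\beta\eta\sum_{j=2}^dJ(D_jx).$$

Let $t\in Z_n\cap I_j$. The points of the wall $\{\varphi_j=t\}$ at which all the other $\varphi_i$ are irrational are dense in that wall. At these points all terms but one vanish, and (13) bounds the remaining term from below. Moreover $Z_n\cap I_j$ has at least $p^n/6-1$ elements. Lemma 4 applies with $\lambda=p$, and gives the exponent

$$d\,\frac{\log p}{\log(1/(\beta g))}. \tag{14}$$

**Proof of Theorem 2.** The exponent (10) tends to $d$ as $Q\to\infty$. For $d\ge2$, the exponent (14) tends to $d\kappa$ as $g\to1$. Use Model B if $d\ge2$ and $p\beta\ge1$, and Model A otherwise. In each case fix the parameter so that the exponent exceeds $\tau$. Both models have rational costs and probabilities, and Model B has $2d+1$ signals. ∎

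## 4. The Algorithm and Its Number of Cells

The algorithm of [8] starts from a p.w. constant $\delta^0$ and a p.w. linear $y^0\ge U_{\delta^0}y^0$. It sets $y^{n+1}=U_{\delta^n}^{k_n}y^n$ and chooses $\delta^{n+1}$ with $U_{\delta^{n+1}}y^{n+1}=U_*y^{n+1}$. Here $k_n=\infty$ means $y^{n+1}=v^{\delta^n}$.

We use the starting rule of the numerical example in [8]: the costs are nonpositive, $y^0=0$, and $\delta^0$ is myopic. The first statement below is the classical concavity bound, included for comparison.

**Theorem 3.** Under this starting rule the following hold.

(i) If every $k_n=1$, then $m(y^n,\varepsilon)=O(\varepsilon^{-d/2})$ uniformly in $n$. The same bound holds for $v^*$.

(ii) For each $d$, $p$, $\beta$ and $\tau<\Gamma$ there is a model in which $m(y^1,\varepsilon)\ge\varepsilon^{-\tau}$ for all small ε and all $k_0\ge\log(C/\varepsilon)/\log(1/\beta)$, including $k_0=\infty$.

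**Proof.** (i) Here $y^n=U_*^n0$ is a minimum of finitely many linear forms with coefficients in $[-C,C]$ (see [11]). We follow the idea of [3]. Let $\alpha_x$ be a minimizing vector at $x$, and let $\pi$ be the orthogonal projection onto the vectors with sum zero. The points $z(x)=x-\pi\alpha_x$ lie in a bounded $d$-dimensional set that does not depend on $n$, and

$$0\le\alpha_x\cdot x'-y^n(x')\le(\alpha_x-\alpha_{x'})\cdot(x'-x)\le\tfrac14\|z(x')-z(x)\|_2^2 .$$

Choose $O(\varepsilon^{-d/2})$ points $x$ whose images form a $\sqrt\varepsilon$-net of $z(\Omega)$. The minimum of their linear forms is within ε of $y^n$. The bound for $v^*$ follows from uniform convergence.

(ii) Take the model of Theorem 2 for some $\tau'\in(\tau,\Gamma)$. Subtract a constant from all costs to make them nonpositive. This changes neither the myopic policy nor $m(v^{\delta^0},\cdot)$. Since $\|y^1-v^{\delta^0}\|\le C\beta^{k_0}\le\varepsilon$, we have

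$$m(y^1,\varepsilon)\ge m(v^{\delta^0},2\varepsilon)\ge(2\varepsilon)^{-\tau'}\ge\varepsilon^{-\tau}$$

for small ε. ∎

**Remark.** Statement (ii) concerns every p.w. linear function within ε of $y^1$, so merging or redrawing cells cannot avoid it. We always have $\Gamma\ge d$, which is twice the exponent in (i). For $d\ge2$, $\Gamma$ is asymptotic to $d\log p/(1-\beta)$ as $\beta\to1$.

## 5. A Three-State Example and Conclusion

The example in [8] has two hidden states, $p=2$, $\beta=0.8$ and $\varepsilon=0.01$. Table I gives the exponents for this $p$ and $\beta$.

TABLE I

| hidden states | bound $d/2$ for $v^*$ | supremum $\Gamma$ for $v^\delta$ |
|---|---|---|
| 2 | 0.5 | 1 |
| 3 | 1 | 6.21 |
| 4 | 1.5 | 9.32 |

The effect of a third state can be checked by hand if we allow a policy that is not myopic. Let $\beta=0.8$, let there be one signal, and let states $1$ and $2$ be absorbing. Action $a\in\{0,1\}$ costs $a$ and moves state $0$ to state $a+1$ with probability $1/2$. Let $\delta=1$ exactly when $x_1\ge x_2$. Up to coordinates, the resulting map is that of Example 1 in [6].

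For $x_0>0$ put $u=(x_0+x_1-x_2)/(2x_0)$. Action $a$ sends $u$ to $2u-a$, and $\delta=1$ exactly when $u\ge\frac12$. Hence $v^\delta=0$ for $u<0$, and

$$v^\delta(x)=G(u)=\sum_{k\ge0}0.8^ka_k\qquad\text{for }0\le u<1,$$

where the $a_k$ are the binary digits of $u$. At the odd multiples of $2^{-n-1}$, the function $G$ jumps by $-3(0.8)^n$. As in Lemma 4, $m(v^\delta,\varepsilon)\ge2^{n+1}$ whenever $3(0.8)^n>2\varepsilon$. Table II lists the resulting bounds for this policy of two cells.

TABLE II

| ε | $n$ | cells needed, at least |
|---|---|---|
| 0.1 | 12 | 8,192 |
| 0.01 | 22 | 8,388,608 |
| 0.001 | 32 | 8,589,934,592 |

Now run the algorithm with $\delta^0=\delta$, $y^0=5$ and $k_0=\infty$. For $0<u<\frac12$ we have

$$U_1v^\delta-U_0v^\delta=1-0.8\,G(2u).$$

Thus $\delta^1=1$ where $G(2u)>5/4$, and $\delta^1=0$ where $G(2u)<5/4$. Call a binary word $a_0\cdots a_{n-1}$ *undecided* if

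$$r=0.8^{-n}\Big(\tfrac54-\sum_{k<n}0.8^ka_k\Big)\in(0,5).$$

The empty word is undecided. Inside the dyadic interval of an undecided word, $G$ takes values on both sides of $5/4$.

Appending the digit $a$ replaces $r$ by $(r-a)/0.8$. If $1<r<4$, both extensions are undecided. If $r\le1$, appending zeros multiplies $r$ by $5/4$ until it enters $(1,4)$. If $r\ge4$, appending ones does the same to $5-r$. So the number of undecided words of length $n$ tends to infinity.

It follows that $\delta^1$ changes its action infinitely often along a segment on which $u$ runs from $0$ to $\frac12$. A p.w. constant policy changes only finitely often along a segment. Thus the case $k_n=\infty$ of the algorithm can leave the class of p.w. constant policies in one step.

We have found the worst-case exponent of the number of cells needed to evaluate a p.w. constant policy uniformly. With two hidden states it does not depend on the discount factor. With three or more it begins to grow at $\beta=1/p$ and is unbounded. The lower bounds do not restrict simulation from one initial distribution, or methods that replace $v^\delta$ by a concave function as in [12] and [4]. They give a quantitative reason for that replacement. Our examples have absorbing states and use long evaluation steps. We have not determined the exponents for strictly positive transition matrices, or for the iterates of the algorithm with a bounded sequence $k_n\ge2$.

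## References

[1] Buzzi, J.: Intrinsic Ergodicity of Affine Maps in $[0,1]^d$, *Monatshefte für Mathematik*, 124 (1997), 97–118.

[2] Chazelle, B. and Friedman, J.: A Deterministic View of Random Sampling and Its Use in Geometry, *Combinatorica*, 10 (1990), 229–249.

[3] Dudley, R.M.: Metric Entropy of Some Classes of Sets with Differentiable Boundaries, *Journal of Approximation Theory*, 10 (1974), 227–236.

[4] Hansen, E.A.: Solving POMDPs by Searching in Policy Space, *Proceedings of the Fourteenth Conference on Uncertainty in Artificial Intelligence* (1998), 211–219.

[5] Kruglikov, B. and Rypdal, M.: A Piece-wise Affine Contracting Map with Positive Entropy, *Discrete and Continuous Dynamical Systems*, 16 (2006), 393–394; arXiv:math/0504187.

[6] Kruglikov, B. and Rypdal, M.: Entropy via Multiplicity, *Discrete and Continuous Dynamical Systems*, 16 (2006), 395–410; arXiv:math/0505019.

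[7] Matoušek, J.: Cutting Hyperplane Arrangements, *Discrete and Computational Geometry*, 6 (1991), 385–406.

[8] Sawaki, K.: Piecewise Linear Dynamic Programs with Applications, *Journal of the Operations Research Society of Japan*, 23, No. 2 (1980).

[9] Sawaki, K. and Ichikawa, A.: Optimal Control for Partially Observable Markov Decision Processes over an Infinite Horizon, *Journal of the Operations Research Society of Japan*, 21 (1978), 1–16.

[10] Shiryaev, A.N.: On Optimum Methods in Quickest Detection Problems, *Theory of Probability and Its Applications*, 8 (1963), 22–46.

[11] Smallwood, R.D. and Sondik, E.J.: The Optimal Control of Partially Observable Markov Processes over a Finite Horizon, *Operations Research*, 21 (1973), 1071–1088.

[12] Sondik, E.J.: The Optimal Control of Partially Observable Markov Processes over the Infinite Horizon: Discounted Costs, *Operations Research*, 26 (1978), 282–304.
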